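# Which Rescalings of the Training Loss Are Expected Test Losses?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization-Aware Minimization (GAM) models the expected test loss as a copy of the training loss with rescaled Hessian eigenvalues. To obtain an optimizer, it assumes that one function $f$ rescales each eigenvalue separately. However, this leaves open which priors behave this way and which functions they produce. We classify these functions for least squares with Gaussian inputs, in every dimension $d\ge2$ and at every sample size $n\ge2$. We prove that $f^2$ must be a polynomial of degree at most two, and we determine exactly which polynomials occur. Besides the affine maps of conjugate priors, there are two nonlinear families, whose priors we find explicitly. For example, when $n>d$, exactly one prior makes the expected test Hessian equal to the square root of the training Hessian. No prior satisfies GAM's normalization $f(0)=0$, $f'(0)=1$. Finally, separate rescaling at two different sample sizes forces $f$ to be affine.

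## 1 Introduction

A learner observes a training loss and wants to minimize a test loss. *Generalization Aware Minimization* [GAM] studies this gap for random quadratic losses. Its first theorem says that, under symmetry assumptions, the expected test Hessian has the eigenvectors of the training Hessian. Each of its eigenvalues may depend on the entire training spectrum.

The resulting algorithm needs more. Assumption 8 of [GAM] asks that each expected eigenvalue be a function $f$ of the corresponding training eigenvalue alone, and Assumption 9 asks that $f(0)=0$ and $f'(0)=1$. Since $f$ describes a posterior mean, these are hidden restrictions on the prior. We ask: **which functions $f$ actually come from a prior?**

We answer this question when the training Hessian is the sample covariance of Gaussian inputs. Classical characterization theorems suggest that only conjugate priors should qualify, so that $f$ is affine. The true answer has exactly one more parameter.

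We make the following contributions:

- **Classification:** We find every eigenvalue map that comes from a prior. We assume no smoothness of the map and no symmetry or density of the prior, and we allow $n<d$.
- **Solvable Priors:** We construct the priors behind the nonlinear maps. They give closed-form nonlinear Bayes shrinkage in finite dimension and are unique when $n\ge d$.
- **Rigidity Across Sample Sizes:** We show that only affine maps survive if the assumption holds at two sample sizes.
- **Consequences for GAM:** Every possible map is concave, and none satisfies Assumption 9.

## 2 Related Work

### 2.1 Characterizations of Priors

Diaconis & Ylvisaker (1979) characterize conjugate priors by an affine posterior mean. For Gaussian covariances, the conjugate prior is the inverse Wishart. We replace the affine function by an arbitrary unknown function of the eigenvalues.

Assumption 8 is also a spectral analogue of Johnson's sufficientness postulate, under which the predictive probability of a category depends only on its own count. With at least three categories, that postulate forces an affine rule (Zabell, 1982). Theorem 1 shows that the spectral version has nonlinear solutions. Theorem 3 recovers the classical conclusion from two sample sizes.

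### 2.2 Nonlinear Covariance Shrinkage

Optimal shrinkage acts separately on eigenvalues in high-dimensional limits (Ledoit & Péché, 2011; Donoho et al., 2018). In finite dimension, Haff (1991) gives a variational form of equivariant Bayes rules. Posterior means under nonconjugate invariant priors are usually computed by simulation (Yang & Berger, 1994; Yekutieli et al., 2026). Our starting point, equation (9), is the integration by parts of Stein and Haff. We solve its compatibility condition and decide which solutions come from probability measures.

### 2.3 Matrix Laplace Transforms

For $d=1$, Theorem 2 reduces to the classical Laplace transforms of the reciprocal inverse Gaussian density and the Bessel function $I_\kappa$. The closest matrix formula we know is that of Sommers & Życzkowski (2004, Appendix A). It is the complex Hermitian analogue of (5) without the factor $e^{-\kappa^2\operatorname{tr}K^{-1}}$. Letac & Wesołowski (2017), following Sabot, Tarrès and Zeng, study a different extension in which only the diagonal of the matrix is integrated. We have not found the two nonconjugate cases of Theorem 2 in the literature for $d\ge2$.

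## 3 Elementwise Expected Test Losses

### 3.1 Problem Setup and Notation

Let $\mathbb S$ be the real symmetric $d\times d$ matrices and $\Omega$ the positive definite ones. A *prior* $\Pi$ is a probability distribution for $M\in\Omega$. Given $M$, the columns $x_1,\dots,x_n$ of $X$ are independent $N(0,M)$ vectors. Their labels are $x_k^T\theta^*$, with $\theta^*$ independent of $(M,X)$. The test and training losses are

$$L(\theta)=\tfrac12(\theta-\theta^*)^TM(\theta-\theta^*),\qquad \tilde L(\theta)=\tfrac12(\theta-\theta^*)^T\tilde M(\theta-\theta^*),\qquad \tilde M=\tfrac1nXX^T. \tag{1}$$

For a rotation-invariant prior, this is an instance of the setting of [GAM, Theorem 1], with $\tilde\theta^*=\theta^*$. The expected test loss has Hessian $\mathbb E[M\mid X]$.

We say that $\Pi$ *realizes* a Borel function $f:[0,\infty)\to\mathbb R$ if this posterior mean is finite and

$$\mathbb E[M\mid X]=f(\tilde M)\quad\text{almost surely}, \tag{2}$$

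where $f$ acts on eigenvalues. We identify functions that agree almost everywhere and, if $n<d$, also at $0$.

It is convenient to use

$$K=M^{-1},\qquad S=\tfrac12XX^T,\qquad g(s)=f(2s/n).$$

View $\Pi$ as the law of $K$, put $d\nu=(\det K)^{n/2}d\Pi$, and define

$$m(S)=\int e^{-\operatorname{tr}KS}\,d\nu,\qquad G(S)=\int K^{-1}e^{-\operatorname{tr}KS}\,d\nu. \tag{3}$$

Then $X$ has density $(2\pi)^{-nd/2}m(S)$, and (2) reads $G(S)=m(S)g(S)$.

Throughout, $p=(d+1)/2$ and $s_1,\dots,s_d$ are the eigenvalues of $S$. For a matrix $A$ with eigenvalues $a_i$, let $J(A)=\prod_{i\le j}(a_i+a_j)$. This is the Jacobian of $A\mapsto A^2$ on symmetric matrices.

### 3.2 The Eigenvalue Map Is the Square Root of a Quadratic

A posterior mean determines the logarithmic gradient of the data density. Most functions $f$ fail because the vector field they prescribe is not a gradient.

**Theorem 1.** *Let $n,d\ge2$. A function $f$ is realized by some prior if and only if*

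$$f(\lambda)=\sqrt{a\lambda^2+b\lambda+c}, \tag{4}$$

*where*

1. *$a,b,c\ge0$ and $b^2\ge4ac$;*
2. *$(n-2)\sqrt a<n$;*
3. *either $c>0$, or both $b>0$ and $n>d$.*

The proof is in Appendix A. Equality of mixed derivatives says that the trapezoid rule is exact for $(f^2)'$, which gives (4). Positivity of the prior forces real roots, and finiteness of its mass gives the remaining conditions. Appendix D examines the hypotheses.

Thus every realizable map is the geometric mean of two affine maps. Conjugate priors give the boundary case $b^2=4ac$.

### 3.3 Two Nonconjugate Families of Priors Realize the Nonlinear Maps

In the variable $s$, the nonzero functions (4) satisfying condition 1 are of three types. To each we attach a measure $\nu_g$ on $\Omega$ and a function $m_g$. Below, $\kappa>0$ and $0\le\alpha\le\beta$.

**Constant type:** $g=g_0>0$. Here $\nu_g$ is the point mass at $I/g_0$ and $m_g(S)=e^{-\operatorname{tr}S/g_0}$. We set $\alpha=\infty$.

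**Square-root type:** $g(s)=\sqrt{s+\alpha}/\kappa$. With $R=(S+\alpha I)^{1/2}$,

$$d\nu_g=\frac{e^{-\alpha\operatorname{tr}K-\kappa^2\operatorname{tr}K^{-1}}}{J(K)^{1/2}}\,dK,\qquad m_g(S)=\frac{e^{-2\kappa\operatorname{tr}R}}{J(R)}. \tag{5}$$

**Bessel type:** $g(s)=\sqrt{(s+\alpha)(s+\beta)}/\kappa$. Put $t=(\beta-\alpha)/2$, $r=\kappa+p$ and $w_i=s_i+\alpha+t+\kappa g(s_i)$. With ${}_0F_1$ the Bessel function of matrix argument,

$$d\nu_g=(\det K)^\kappa\,{}_0F_1\!\left(r;\tfrac{t^2}{4}K^2\right)e^{-(\alpha+t)\operatorname{tr}K}dK,\qquad m_g(S)=\prod_iw_i^{-r}\prod_{i\le j}\Big(1-\frac{t^2}{w_iw_j}\Big)^{-1}. \tag{6}$$

The case $t=0$ is the conjugate one.

**Theorem 2.** *(a) For each such $g$ there is $C_g>0$ such that, for all $S\succ-\alpha I$,*

$$\int e^{-\operatorname{tr}KS}d\nu_g=C_g\,m_g(S),\qquad \int K^{-1}e^{-\operatorname{tr}KS}d\nu_g=C_g\,m_g(S)\,g(S). \tag{7}$$

*(b) Under the conditions of Theorem 1, the prior $d\Pi_g\propto(\det K)^{-n/2}d\nu_g$ realizes $f$. If $n\ge d$, no other prior does.*

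The proof is in Appendix B. For (5), the substitution $S+\alpha I=R^2$ turns Laplace inversion into a Gaussian integral. For (6), the transform counts orthogonal invariants when $2r$ is an integer, and rational dependence on $r$ gives the rest.

These priors couple every pair of eigenvalues. The coupling appears in the data density $m_g$ but cancels exactly in the posterior mean.

### 3.4 Two Sample Sizes Force an Affine Map

The nonconjugate priors above depend on $n$. A prior describes the task, so one may want (2) to hold for more than one batch size.

**Theorem 3.** *Let $d\ge2$ and $2\le n_1<n_2$. Suppose one prior realizes $f_1$ at sample size $n_1$ and $f_2$ at sample size $n_2$. Then $f_1$ and $f_2$ are affine. If $n_2\ge d$, the prior is an isotropic inverse Wishart distribution or a point mass at a multiple of $I$.*

The proof is in Appendix C. A nonlinear map gives the transform $m$ a singularity of a fixed order. Changing the sample size changes that order.

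## 4 Results for Training and Estimation

### 4.1 No Prior Satisfies GAM's Normalization

**Corollary 1.** *For $n,d\ge2$, every continuous realizable $f$ is concave, and $f(\lambda)/\lambda$ decreases strictly from $+\infty$. In particular, $f(0)=0$ and $f'(0)=1$ cannot both hold.*

*Proof.* A geometric mean of nonnegative affine functions is concave. Also, $f(\lambda)/\lambda=\sqrt{a+b/\lambda+c/\lambda^2}$ with $b+c>0$. ∎

Thus Assumptions 8 and 9 of [GAM] are incompatible in model (1), whatever the prior. The learned maps in [GAM, Section 4.3] amplify sharp directions relative to flat ones. Every realizable map does the opposite.

### 4.2 The Square Root of the Training Hessian Is a Posterior Mean

**Corollary 2.** *Let $n>d\ge2$ and $\sigma,\gamma>0$. The map $\sigma\lambda^\gamma$ is realizable exactly when $\gamma=1/2$. Its unique prior has density in $M$ proportional to*

$$(\det M)^{(n-d-1)/2}\,e^{-n\operatorname{tr}M/(2\sigma^2)}\,J(M)^{-1/2}. \tag{8}$$

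*Under this prior, $\tilde M^{1/2}$ is Wishart with $2n-d-1$ degrees of freedom and scale $\sigma I/(2n)$.*

*Proof.* The first claim follows from Theorem 1. For (8), apply Theorem 2 with $\alpha=0$ and $\kappa^2=n/(2\sigma^2)$, using $dK=(\det M)^{-d-1}dM$ and $J(K)=(\det M)^{-d-1}J(M)$. Finally, $S$ has density proportional to $m_g(S)(\det S)^{(n-d-1)/2}$. So $R=S^{1/2}$ has density proportional to $(\det R)^{n-d-1}e^{-2\kappa\operatorname{tr}R}$. ∎

The prior (8) has all moments. Hence $\sigma\tilde M^{1/2}$ is a unique Bayes rule with finite Bayes risk under squared Frobenius loss, and is therefore an admissible covariance estimator.

## 5 Discussion

In Gaussian least squares, the elementwise assumption leaves three parameters at one sample size and two parameters across sample sizes. The extra parameter gives covariance priors whose nonlinear posterior means need no simulation.

The classification concerns exact identities in finite dimension. It does not limit which maps hold approximately as $d\to\infty$, and it does not dispute GAM's measured accuracy on neural networks. It does show that, in this model, a map that preferentially sharpens sharp directions cannot be the exact passage from training loss to expected test loss. We leave non-Gaussian inputs open.

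## References

- [GAM] *Generalization Aware Minimization.* Manuscript.
- Bhatia, R. (1997). *Matrix Analysis.* Springer.
- Diaconis, P. & Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.
- Donoho, D., Gavish, M. & Johnstone, I. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46.
- Haff, L. R. (1991). The variational form of certain Bayes estimators. *Ann. Statist.* 19.
- Ledoit, O. & Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.
- Letac, G. & Wesołowski, J. (2017). Multivariate reciprocal inverse Gaussian distributions from the Sabot–Tarrès–Zeng integral. arXiv:1709.04843.
- Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory.* Wiley.
- Sommers, H.-J. & Życzkowski, K. (2004). Statistical properties of random density matrices. arXiv:quant-ph/0405031.
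- Weyl, H. (1939). *The Classical Groups.* Princeton.
- Widder, D. V. (1941). *The Laplace Transform.* Princeton.
- Yang, R. & Berger, J. O. (1994). Estimation of a covariance matrix using the reference prior. *Ann. Statist.* 22.
- Yekutieli, D., Xiang, D., Wallin, J. & Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
- Zabell, S. L. (1982). W. E. Johnson's "sufficientness" postulate. *Ann. Statist.* 10.

## A Proof of Theorem 1

Let $q=\min(n,d)$ and $g[x,y]=(g(x)-g(y))/(x-y)$, with $g[x,x]=g'(x)$. We use the Daleckii–Krein formula: at a diagonal $S$, the derivative of $g(S)$ in direction $H$ has entries $g[s_i,s_j]H_{ij}$ (Bhatia, 1997, Theorem V.3.3). Step 6 uses Theorem 2(a), whose proof does not depend on Theorem 1.

*Proof.* Suppose $\Pi$ realizes $f$.

**Step 1: Symmetry and smoothness.** Replace $(M,X)$ by $(UMU^T,UX)$, with $U$ an independent Haar orthogonal matrix. Conditioning first on $(U,X)$ shows that (2) is preserved. So we may assume that $\Pi$ is rotation invariant.

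The density of $X$ is positive. Hence $m$ and $G$ are finite and $G=m\,g(S)$ at $S=\operatorname{diag}(s_1,\dots,s_q,0,\dots,0)$ for almost every $s\in(0,\infty)^q$. By monotonicity they are finite for all such $s$, and as Laplace transforms they are analytic in $s$.

The analytic function $G_{11}/m$ equals $g(s_1)$ almost everywhere. After a change on a null set, $g$ is therefore positive and analytic on $(0,\infty)$, and $G=m\,g(S)$ at every positive semidefinite $S$ of rank $q$. If $n<d$, then also $g(0)=G_{dd}/m>0$.

Both $m$ and $G$ are smooth functions of full-rank $X$. For $n<d$, this follows from $m(\frac12XX^T)=m(\frac12X^TX\oplus0)$ and the fact that the nonzero eigenvalues stay locally away from $0$.

**Step 2: A differential equation.** For fixed $K$ and $i\le q$,

$$\sum_{j=1}^d\frac{\partial}{\partial X_{ji}}\Big[(K^{-1})_{ij}\,e^{-\operatorname{tr}KS}\Big]=-X_{ii}\,e^{-\operatorname{tr}KS}.$$

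Integrate against a test function supported on full-rank matrices, and then against $\nu$. Fubini's theorem applies because $m$ and $\operatorname{tr}G$ are locally bounded. We obtain $\sum_j\partial G_{ij}/\partial X_{ji}=-X_{ii}m$ weakly, and hence pointwise.

Take $X_{kk}=\sqrt{2s_k}$ for $k\le q$, with all other entries zero. There, $\partial S/\partial X_{ji}=\frac12X_{ii}(e_je_i^T+e_ie_j^T)$. Substituting $G=m\,g(S)$ gives

$$g(s_i)\,\frac{\partial\log m}{\partial s_i}+g'(s_i)+\frac12\sum_{j\le d,\ j\ne i}g[s_i,s_j]=-1\qquad(i\le q), \tag{9}$$

where $s_j=0$ for $j>q$. These equations determine $m$ on rank-$q$ matrices up to a constant factor. Their derivation did not use that $\Pi$ has finite mass.

**Step 3: The square of $g$ is quadratic.** Since $q\ge2$, we may compare the mixed derivatives of $\log m$ in $x=s_1$ and $y=s_2$. By (9),

$$\frac{\partial_y\,g[x,y]}{g(x)}=\frac{\partial_x\,g[x,y]}{g(y)}.$$

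For $x\ne y$ this says $g(y)\big(g[x,y]-g'(y)\big)=g(x)\big(g'(x)-g[x,y]\big)$. With $P=g^2$, it becomes

$$P(x)-P(y)=\tfrac12(x-y)\big(P'(x)+P'(y)\big).$$

Differentiating twice in $x$ gives $(x-y)P'''(x)=0$. So $P$ is a polynomial of degree at most two on $(0,\infty)$.

**Step 4: There is no jump at zero when $n<d$.** Put $g_+=\lim_{s\downarrow0}g(s)$. The terms $j>n$ in (9) sum to $\frac{d-n}{2}(g(s_i)-g(0))/s_i$. Multiply (9) by $s_i$ and let $s_i\downarrow0$. Since $sg'(s)\to0$ and $\partial m/\partial s_i\le0$, we get $g_+\ge g(0)>0$.

Thus $\sqrt P$ is smooth and positive on $[0,1]$. Uniformly on $(0,1]^n$, equation (9) gives

$$\frac{\partial\log m}{\partial s_i}=-\frac{\rho}{s_i}+O(1),\qquad \rho=\frac{d-n}{2}\Big(1-\frac{g(0)}{g_+}\Big)\ge0.$$

So near $X=0$ the density of $X$ is within constant factors of $\det(X^TX)^{-\rho}$.

Let $\zeta_\varepsilon=\varepsilon^{2\rho-d}\,\mathbb P(|x_1|\le\varepsilon\mid M)$. Conditional independence and a rescaling of each column give

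$$C^{-1}\le\mathbb E[\zeta_{\varepsilon_1}\cdots\zeta_{\varepsilon_n}]\le C$$

for some constant $C$ and all small $\varepsilon_1,\dots,\varepsilon_n$.

Suppose $\rho>0$. Then $\zeta_\varepsilon\to0$ for every $M\in\Omega$, because $N(0,M)$ has a bounded density. The family is bounded in $L^n$ with $n\ge2$, so it also tends to zero in $L^1$. For fixed $\delta$ the variable $\zeta_\delta$ is bounded, so $\mathbb E[\zeta_\varepsilon\zeta_\delta^{n-1}]\to0$. This contradicts the lower bound. Hence $g_+=g(0)>0$.

**Step 5: The roots are real.** Fix $s_2,\dots,s_q$. As functions of $s_1$, both $\phi=m$ and $\psi=G_{11}$ are Laplace transforms of positive measures on $(0,\infty)$, and $\psi^2=P\phi^2$.

Suppose $P$ is nonconstant with no real root. Then $g$ extends to a positive analytic function on $\mathbb R$. Equation (9) continues $\phi$, and with it $\psi=g\phi$, analytically along the whole real axis.

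Landau's theorem says that a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point (Widder, 1941, Chapter II, Theorem 5b). So $\phi$ and $\psi$ are entire. The identity $\psi^2=P\phi^2$ then forces every zero of $P$ to have even order. This is a contradiction, since nonreal roots of $P$ are simple.

Since $P>0$ on $(0,\infty)$, its roots are nonpositive. This is condition 1, so $g$ has one of the three types of Section 3.3. By Step 4, either $\alpha>0$ or $n\ge d$.

**Step 6: Normalization.** Now let $g$ be any function of those types, with $\alpha>0$ or $n\ge d$. We claim that it is realizable exactly when

$$\mathcal N=\int m_g(\tfrac12XX^T)\,dX=\frac{(2\pi)^{nd/2}}{C_g}\int(\det K)^{-n/2}d\nu_g$$

is finite. The equality follows from (7) and Tonelli's theorem.

If $\mathcal N<\infty$, then $\Pi_g$ is a prior, and it realizes $f$ by (7). Conversely, (7) and Step 2 show that $m_g$ solves (9). Any invariant prior realizing $f$ therefore has data density proportional to $m_g$, so $\mathcal N<\infty$.

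*Case $\alpha>0$.* Use the second integral. It is finite for the constant and square-root types. For the Bessel type, bound (11) places the density of $\nu_g$ between $(\det K)^\kappa e^{-\beta\operatorname{tr}K}$ and $(\det K)^\kappa e^{-\alpha\operatorname{tr}K}$. So it is finite exactly when $\kappa>n/2-1$.

*Case $\alpha=0$ and $n\ge d$.* Here $\mathcal N\propto\int_\Omega m_g(S)(\det S)^{(n-d-1)/2}dS$.

- For the square-root type, $S=R^2$ gives $\int_\Omega(\det R)^{n-d-1}e^{-2\kappa\operatorname{tr}R}dR$. This is finite exactly when $n>d$.
- For the Bessel type with $\beta=0$, the integrand is a power of $\det S$, so the integral diverges.
- For the Bessel type with $\beta>0$, put $S=\frac t2Z^{-1}(I-Z)^2$ with $0\prec Z\prec I$. Then $Z$ has eigenvalues $z_i=t/w_i$, and the Jacobian is proportional to $(\det Z)^{-d-1}\prod_{i\le j}(1-z_iz_j)$. We obtain the matrix beta integral
$$\int_{0\prec Z\prec I}(\det Z)^{\kappa-n/2}\det(I-Z)^{n-d-1}dZ,$$
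which is finite exactly when $\kappa>n/2-1$ and $n>d$.

For the Bessel type, $\kappa=n/(2\sqrt a)$, so $\kappa>n/2-1$ is condition 2. Also, $\alpha>0$ means $c>0$, and a simple root at zero means $c=0<b$. This gives condition 3. ∎

## B Proof of Theorem 2

Let $\partial_{ij}=\frac12(1+\delta_{ij})\,\partial/\partial S_{ij}$ and $(\operatorname{div}H)_{ik}=\sum_j\partial_{ij}H_{jk}$. Since $\partial e^{-\operatorname{tr}KS}=-Ke^{-\operatorname{tr}KS}$, transforms of the form (3) satisfy $\operatorname{div}G=-mI$. By the Daleckii–Krein formula, for rotation-invariant $m$ the equation $\operatorname{div}(m\,g(S))=-mI$ is equivalent to (9) for all $i\le d$.

*Proof.* Part (a) is immediate for the constant type.

### B.1 The Square-Root Type

By shifting $S$ we may take $\alpha=0$. Give $\mathbb S$, which has dimension $dp$, the Lebesgue measure of the trace inner product. Let $\ell$ be either the constant $1$ or a matrix entry, and define

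$$u(S)=\ell(S^{1/2})\,e^{-2\kappa\operatorname{tr}S^{1/2}}/J(S^{1/2}),\qquad S=A+\mathrm iT\in\Omega+\mathrm i\mathbb S.$$

**Decay.** Suppose $A\succeq\varepsilon I$. The eigenvalues of $S$ have real part at least $\varepsilon$. So the principal square root is holomorphic and $|J(S^{1/2})|\ge(2\sqrt\varepsilon)^{dp}$. The formula $S^{1/2}=\pi^{-1}\int_0^\infty S(S+yI)^{-1}y^{-1/2}dy$ gives $\|S^{1/2}\|\le\varepsilon^{-1/2}\|S\|$.

If $\varrho$ is the spectral radius of $S$, then

$$\operatorname{tr}A\le d\varrho,\qquad \operatorname{tr}T^2=\operatorname{tr}A^2-\operatorname{Re}\operatorname{tr}S^2\le(d^2+d)\varrho^2,\qquad \operatorname{Re}\operatorname{tr}S^{1/2}\ge\sqrt{\varrho/2}.$$

Hence $|u(S)|\le C_\varepsilon\exp(-c_0\|S\|^{1/2})$ for some $c_0>0$.

**Inversion.** By Cauchy's theorem,

$$v(K)=(2\pi)^{-dp}\int_{\mathbb S}e^{\operatorname{tr}K(A+\mathrm iT)}\,u(A+\mathrm iT)\,dT$$

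does not depend on $A\in\Omega$. If $y^TKy<0$ for some vector $y$, taking $A=I+\tau yy^T$ and $\tau\to\infty$ shows that $v(K)=0$. Cauchy's estimates make $u(A+\mathrm i\,\cdot)$ a Schwartz function. Fourier inversion therefore gives

$$u(A)=\int_\Omega e^{-\operatorname{tr}KA}\,v(K)\,dK.$$

**Evaluation.** Fix $K\in\Omega$ and take $A=I$. Consider the contours

$$\mathcal C_\tau=\{\tau(I+V^2)^{1/2}+\mathrm iV:\ V\in\mathbb S\},\qquad 0\le\tau\le1.$$

Squaring maps $\mathcal C_1$ diffeomorphically onto $I+\mathrm i\mathbb S$, and $dS=J(R)\,dR$. Thus

$$v(K)=(2\pi\mathrm i)^{-dp}\int_{\mathcal C_1}\ell(R)\,e^{\operatorname{tr}KR^2-2\kappa\operatorname{tr}R}\,dR.$$

The integrand is entire. On $\mathcal C_\tau$ its exponent has real part

$$\tau^2\operatorname{tr}K-(1-\tau^2)\operatorname{tr}KV^2-2\kappa\tau\operatorname{tr}(I+V^2)^{1/2}\le C-c_1\|V\|,$$

with $c_1>0$ uniform in $\tau$. The derivatives of the parametrization grow at most linearly. By Stokes' theorem we may therefore replace $\mathcal C_1$ by $\mathcal C_0=\mathrm i\mathbb S$.

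On $\mathcal C_0$ the exponent is $-\operatorname{tr}K(V+\mathrm i\kappa K^{-1})^2-\kappa^2\operatorname{tr}K^{-1}$. Since $\int e^{-\operatorname{tr}KV^2}dV=(2\pi)^{dp/2}J(K)^{-1/2}$ and $\ell$ is affine,

$$v(K)=(2\pi)^{-dp/2}\,\ell(\kappa K^{-1})\,e^{-\kappa^2\operatorname{tr}K^{-1}}J(K)^{-1/2}.$$

The two choices of $\ell$ give the two identities in (7).

### B.2 The Bessel Type

We use the following facts (Muirhead, 1982, Chapter 7). The zonal expansion is

$$F_r(K):={}_0F_1(r;K^2/4)=\sum_\eta\frac{C_\eta(K^2/4)}{(r)_\eta\,|\eta|!},$$

summed over partitions with at most $d$ parts. The polynomial $C_\eta$ is nonnegative on positive semidefinite matrices and depends only on their nonzero eigenvalues. The polynomial $(r)_\eta$ is positive and nondecreasing for $r\ge d/2$. James' formula states that, for a real $N\times N$ matrix $B$,

$$\int_{O(N)}e^{\operatorname{tr}BO}\,dO={}_0F_1(N/2;BB^T/4). \tag{10}$$

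In particular, for $K\in\Omega$ and $r\ge d/2$,

$$1\le F_r(K)\le F_{d/2}(K)\le e^{\operatorname{tr}K}. \tag{11}$$

Shift $S$ by $(\alpha+t)I$, so that $S\succ tI$, $g(s)=\sqrt{s^2-t^2}/\kappa$ and $w_i=s_i+\sqrt{s_i^2-t^2}$. Let $m$ and $G$ be the transforms (3) of $\Gamma_d(r)^{-1}(\det K)^{r-p}F_r(tK)\,dK$, where $\Gamma_d$ is the multivariate gamma function. For $r>p$ we must prove

$$m=\mu:=\prod_i(2/w_i)^r\prod_{i\le j}\Big(1-\frac{t^2}{w_iw_j}\Big)^{-1},\qquad G=\mu\,g(S).$$

**Reduction to coefficients.** The right sides are holomorphic in $|t|<\min_is_i$. Termwise integration expands the left sides in powers of $t$, with nonnegative or positive semidefinite coefficients. By Tonelli's theorem, it suffices to compare coefficients.

Call a function *rational in $r$* if it has the form $\sum_{j=0}^lA_j(S)r^j/Q(r)$, with $A_j$ smooth on $\Omega$ and $Q$ a scalar polynomial. After multiplication by $(\det S)^r$, every coefficient on both sides is rational in $r$. On the right this is seen by expanding. On the left it follows from two identities, valid for any polynomial $\varphi$ and $r>p$:

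$$\frac1{\Gamma_d(r)}\int_\Omega\varphi(K)(\det K)^{r-p}e^{-\operatorname{tr}KS}dK=\varphi(-\partial)(\det S)^{-r},$$

$$\frac1{\Gamma_d(r)}\int_\Omega K^{-1}\varphi(K)(\det K)^{r-p}e^{-\operatorname{tr}KS}dK=\frac{\Gamma_d(r-1)}{\Gamma_d(r)}\,(\varphi\cdot\operatorname{adj})(-\partial)(\det S)^{1-r}.$$

Here $\operatorname{adj}$ is the adjugate, and the ratio of gamma functions is rational in $r$.

**The identity $m=\mu$.** By rationality it suffices to treat $r=N/2$ for integers $N>d+1$, with $t>0$ and $S$ diagonal. The map $Y\mapsto YY^T$ sends Lebesgue measure on $\mathbb R^{d\times N}$ to $\pi^{dr}\Gamma_d(r)^{-1}(\det K)^{r-p}dK$. Apply (10) with $B=tY^TY$ and integrate over the rows of $Y$:

$$m=\int_{O(N)}\prod_{i=1}^d\det\!\big(s_iI-\tfrac t2(O+O^T)\big)^{-1/2}\,dO.$$

With $z_i=t/w_i\in(0,1)$, the $i$th matrix equals $\frac{w_i}{2}(I-z_iO)(I-z_iO)^T$. Hence

$$m=\prod_i(2/w_i)^r\int_{O(N)}\prod_i\det(I-z_iO)^{-1}\,dO.$$

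By Molien's formula, the last integral is the multigraded Hilbert series of the $O(N)$-invariant polynomials in $d$ vectors $y_i\in\mathbb R^N$. For $N\ge d$, this ring is freely generated by the inner products $y_i^Ty_j$ with $i\le j$ (the first and second fundamental theorems; Weyl, 1939, Chapter II). The integral is therefore $\prod_{i\le j}(1-z_iz_j)^{-1}$, and $m=\mu$.

**The identity $G=\mu\,g(S)$.** For $t>0$ write $s_i=t\cosh u_i$. Up to an additive constant,

$$\log\mu=-\kappa\sum_iu_i-\sum_{i\le j}\log\sinh\frac{u_i+u_j}{2}.$$

Moreover,

$$g(s_i)\frac{\partial}{\partial s_i}=\frac1\kappa\frac{\partial}{\partial u_i},\qquad g[s_i,s_j]=\frac1\kappa\coth\frac{u_i+u_j}{2}.$$

So $\mu$ satisfies (9), that is, $\operatorname{div}(\mu\,g(S))=-\mu I$. Also $\operatorname{div}G=-mI=-\mu I$, coefficient by coefficient.

Write the formal series $G-\mu\,g(S)$ as $(\det S)^{-r}\sum_kH_kt^k$. It has zero divergence, and $\partial(\det S)^{-r}=-r(\det S)^{-r}S^{-1}$. Thus

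$$r\,S^{-1}H_k=\operatorname{div}H_k\qquad\text{for all }r>p.$$

Suppose $H_k=\sum_{j=0}^lA_j(S)r^j/Q(r)$ with $A_l\not\equiv0$. After clearing $Q$, the left side has the nonzero coefficient $S^{-1}A_l$ at $r^{l+1}$, while the right side has degree at most $l$. Hence every $H_k$ vanishes. This completes part (a).

### B.3 Existence and Uniqueness

Step 6 of Appendix A shows that $\Pi_g$ is a prior realizing $f$. Now let $n\ge d$, and let $\Pi$ be any prior realizing $f$, not necessarily invariant. Its transforms are finite almost everywhere on $\Omega$, hence finite and analytic everywhere on $\Omega$. So $G=m\,g(S)$ on $\Omega$, and $\operatorname{div}G=-mI$ gives

$$(\partial\log m)\,g(S)=-I-\operatorname{div}g(S).$$

Since $g(S)$ is invertible, $m$ is determined up to a constant factor. Uniqueness of Laplace transforms gives $\nu\propto\nu_g$. ∎

## C Proof of Theorem 3

*Proof.* To show that the maps are affine, we may assume the prior is rotation invariant. Use the subscript $j$ for objects at sample size $n_j$. By Appendix A, on positive semidefinite matrices of rank $\min(n_j,d)$,

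$$m_j\propto m_{g_j},\qquad G_j=m_j\,g_j(S). \tag{12}$$

Let $\delta=(n_2-n_1)/2$, so that $d\nu_2=(\det M)^{-\delta}d\nu_1$. The function $(\det M)^{-\delta}$ is convex on $\Omega$. Wherever $m_1$ and $G_1$ are finite, Jensen's inequality gives

$$m_2/m_1\ge\det(G_1/m_1)^{-\delta}. \tag{13}$$

Suppose $g_2$ is not affine. Then $-\alpha_2$ is a simple root of $g_2^2$.

*Case $\alpha_1=0$.* By Theorem 1, $n_1>d$ and $0$ is a simple root of $g_1^2$. As $s\downarrow0$, formulas (5) and (6) give $m_1(sI)\asymp s^{-dp/2}$ and $m_2(sI)=O(s^{-dp/2})$. But (13) gives $m_2(sI)/m_1(sI)\ge g_1(s)^{-d\delta}\to\infty$, a contradiction.

*Case $\alpha_1>0$.* Let $E=e_1e_1^T$. Whenever $\alpha_j>0$, monotone convergence extends (12) to $S=sE$ with $s\ge0$. Theorem 2(a) and uniqueness of one-dimensional Laplace transforms then extend it to all $s>-\alpha_j$.

In particular, $\nu_1$ is finite and each $K_{ii}$ has an exponential moment under it. By Hadamard's and Hölder's inequalities,

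$$m_2(sE)\le\int e^{-sK_{11}}\prod_iK_{ii}^{\delta}\,d\nu_1<\infty\qquad(s>-\alpha_1).$$

Taking $s=0$ shows that $m_2$ is bounded on $\Omega$, which rules out $\alpha_2=0$. Formulas (5) and (6) now give $m_2(sE)\asymp(s+\alpha_2)^{-1/2}$ as $s\downarrow-\alpha_2$. The finiteness just proved therefore forces $\alpha_1\le\alpha_2<\infty$.

Let $s\downarrow-\alpha_1$. Then $m_2(sE)=O((s+\alpha_1)^{-1/2})$. Meanwhile $m_1(sE)$ has order $(s+\alpha_1)^{-1/2}$ if the root of $g_1^2$ is simple, and order $(s+\alpha_1)^{-r_1}$ with $r_1>1/2$ if it is double. So $m_2(sE)/m_1(sE)$ stays bounded. But (13) bounds this ratio below by $(g_1(s)g_1(0)^{d-1})^{-\delta}\to\infty$, again a contradiction.

Thus $g_2$ is affine, and $\Pi_{g_2}$ is an isotropic inverse Wishart distribution or a point mass. By (12), it gives $x_1,\dots,x_{n_2}$ the same law as our prior. That law determines

$$\mathbb E[M\mid x_1,\dots,x_{n_1}]=\mathbb E[x_{n_1+1}x_{n_1+1}^T\mid x_1,\dots,x_{n_1}],$$

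which is affine in the sample covariance under $\Pi_{g_2}$. So $f_1$ is affine too. If $n_2\ge d$, Theorem 2(b) identifies the original prior with $\Pi_{g_2}$. ∎

## D Role of the Theoretical Assumptions

**Assumption 1: $n\ge2$ and $d\ge2$.** Both are needed. If $\min(n,d)=1$, then $S$ has a single nonzero eigenvalue $s$. Mix the point mass at $I$ with an inverse Wishart prior whose map is $1+s/\kappa$. The mixture realizes $g(s)=1+\omega(s)s/\kappa$, where $\omega$ is the posterior weight of the second component. Since $1-\omega(s)$ is positive and decays exponentially, $g^2$ is not a polynomial.

**Assumption 2: $M$ is nonsingular.** This is also needed. If $M$ is a uniformly random orthogonal projection of rank $k$ with $n<k<d$, then (2) holds with $f=1$ on $(0,\infty)$ and $f(0)=(k-n)/(d-n)$. Step 4 of Appendix A excludes exactly this kind of jump.

**Assumption 3: The identity holds on the whole spectrum.** For $n\ge d$ this can be weakened, which matters because [GAM] considers bounded eigenvalues. Suppose (2) holds only when all eigenvalues of $\tilde M$ lie in a nonempty open interval of $(0,\infty)$. The transforms (3) are still finite on $\Omega$, because $(\det K)^{n/2}K^{-1}$ has polynomial growth. After symmetrization, $G_{11}/m$ is analytic and independent of $s_2,\dots,s_d$ on an open set, hence everywhere. The symmetrized prior therefore realizes an extension of $f$, and $f$ has the form (4) on that interval.
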